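# Optimal Average Degree Estimation by Random Walk on Graphs of Bounded Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk (RW) estimates of the average degree are usually justified by large conductance or fast mixing. This paper shows that a different quantity can take their place. The *imbalance* of a connected graph is the largest surplus or deficit of degree held by a set of nodes, divided by the number of edges leaving the set. First, we prove that on graphs with at most $N$ nodes and imbalance at most $\kappa$, the harmonic mean of the degrees along a walk of $O(\kappa^2\varepsilon^{-2}\ln((1+\kappa)N))$ steps has relative error at most $\varepsilon$ with high probability. The walk may start anywhere and needs no burn-in. Then we show that it is an optimal crawler for this class, including the leading constant. For fixed $0<\varepsilon<\min(1,\kappa)$ and any fixed failure probability in $(0,1/2)$, the worst-case number of queries is $(1+o(1))\ln N/I(\varepsilon/\kappa)$, where $I(\beta)=\beta\ln\frac{1+\beta}{1-\beta}$. Networks grown from a $(k+1)$-clique with $k$ links per new node have imbalance at most one, whatever their attachment rule. Furthermore, polylogarithmically many steps suffice when the numbers of links are i.i.d. with an exponential tail, provided that each node picks its first contact before its number is drawn.

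*Keywords:* Graph sampling, Random walk, Average degree, Harmonic mean, Conductance, Query complexity.

## 1. Introduction

Many large networks can be examined only by crawling. One starts from a seed, downloads its list of neighbours, and continues from the nodes discovered. The standard way to estimate the average degree $\langle d\rangle$ in this setting is to run a random walk and take the harmonic mean of the observed degrees [18].

Lu and Wang [13] studied this estimator under random edge (RE) sampling. They showed that, to first order, its variance for $n$ samples is at most $\langle d\rangle^3/n$ regardless of topology. They obtained no such bound for RW sampling, and they attributed its failures to small conductance. The known guarantees for crawling agree with this view, since they grow with the mixing time [4, 6, 7].

The failures displayed in [13] have a second feature in common. In each case, the part behind the bottleneck has an average degree very different from that of the whole graph. This suggests a question: *does a bottleneck matter when its two sides are equally dense?* More generally, what does estimation cost when each cut is charged only for the difference in density across it?

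We answer both questions. Let $\mathrm{vol}(S)$ be the sum of the degrees in a node set $S$, and let $\mathrm{cut}(S)$ be the number of edges leaving $S$. Define the **imbalance** of a connected graph $G$ by

$$\kappa(G)=\max_{\emptyset\ne S\subsetneq V}\frac{\big|\mathrm{vol}(S)-\langle d\rangle|S|\big|}{\mathrm{cut}(S)}.\tag{1}$$

Fix $0<\varepsilon<\min(1,\kappa)$, and consider connected graphs with at most $N$ nodes and imbalance at most $\kappa$. Our main result is that, from a worst-case seed,

$$(1+o(1))\,\frac{\ln N}{I(\varepsilon/\kappa)},\qquad I(\beta)=\beta\ln\frac{1+\beta}{1-\beta},\tag{2}$$

queries are necessary and sufficient for relative error $\varepsilon$ with any fixed confidence strictly between one half and one. The plain walk with the harmonic mean attains (2). Restarts, non-backtracking steps and other estimators cannot improve the constant on this class.

The case $\kappa=1$ already contains all trees and Barabási–Albert graphs grown from a clique on $k+1$ nodes with $k$ links per node. It also contains graphs whose mixing time is quadratic in $N$. On those, (2) replaces a polynomial guarantee by a logarithmic one.

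Section 2 gives the background and related work. Section 3 derives a variance bound, the guarantee from an arbitrary seed, and the matching lower bound. Section 4 applies the results to growing networks.

## 2. Background and Related Work

### 2.1. RW Sampling and Crawling

Let $G(V,E)$ be a connected undirected graph without loops, on $N\ge2$ nodes. Our upper bounds allow parallel edges, and our lower bound uses simple graphs. Table 1 lists the notation.

**Table 1: Summary of notations**

| Notation | Meaning | Properties |
|---|---|---|
| $d_v$ | degree of node $v$ | |
| $\tau$ | volume of the graph | $\tau=N\langle d\rangle$ |
| $\pi_v$ | stationary probability | $\pi_v=d_v/\tau$ |
| $\Phi$ | conductance | $\min_{0<\mathrm{vol}(S)\le\tau/2}\mathrm{cut}(S)/\mathrm{vol}(S)$ |
| $\kappa$ | positive upper bound on the imbalance | $\kappa\ge\kappa(G)$ |
| $n$ | number of steps | |
| $I(\beta)$ | rate in Eq. 2 | $I(\beta)\ge2\beta^2$ |

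A walk $X_0,\dots,X_n$ follows a uniformly random incident edge at each step. We apply the RE estimator to the edges it traverses:

$$\widehat{\langle d\rangle}=2n\left[\sum_{t=1}^n\Big(\frac1{d_{X_{t-1}}}+\frac1{d_{X_t}}\Big)\right]^{-1},\qquad Z=1-\frac{\langle d\rangle}{\widehat{\langle d\rangle}}.\tag{3}$$

We measure relative error by $Z$. For $0<\varepsilon<1$, an estimate $y$ is *$\varepsilon$-accurate* if $|1-\langle d\rangle/y|\le\varepsilon$, that is, if it lies between $\langle d\rangle/(1+\varepsilon)$ and $\langle d\rangle/(1-\varepsilon)$.

Taking $S=\{v\}$ in (1) gives

$$\Big|1-\frac{\langle d\rangle}{d_v}\Big|\le\kappa,\qquad \pi_v\ge\frac1{(1+\kappa)N}.\tag{4}$$

The estimator (3) gives half weight to the two ends of the walk. By (4), weighting all $n+1$ positions equally, as in [13], changes $Z$ by at most $2\kappa/n$. This does not affect (2).

A *crawler* is a randomized algorithm that is given the label of a seed. It may query any label it has seen, and it receives the set of labels of that node's neighbours. A walk of $n$ steps uses at most $n+1$ queries.

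### 2.2. Pertinent Work

Ribeiro and Towsley [17] compare the errors of RW and RE sampling through the spectral gap. Dasgupta, Kumar and Sarlós [7] estimate $\langle d\rangle$ at the cost of a mixing time multiplied by logarithmic factors. Ben-Hamou, Oliveira and Peres [4] use order $\langle d\rangle$ uniform mixing times. Chierichetti and Haddadan [6] prove that order $\langle d\rangle$ mixing times are necessary on certain graphs. Their examples hide stars behind single edges and have large imbalance. Other algorithms, such as [5, 8], need random nodes or edges, which a crawler does not have.

It is known that one function may converge before the whole chain does. Rabinovich et al. [16] formalize this by function-specific mixing times. Kipnis and Varadhan [12] control the variance by a dual Dirichlet norm. Together with Thomson's principle, this gives the first bound of Theorem 1 up to a constant factor.

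Our tools are also borrowed. Lemma 1 is a form of Gale's flow theorem [9]. Pairing a walk with its reversal is due to Lyons and Zheng [14], and was used for deviation bounds by Peyre [15] and Guillin et al. [11]. The function $I$ appears in the entropy–drift inequality of Gouëzel, Mathéus and Maucourant [10] for walks on groups. The lower bound hides cycles with random lifts [2]. On trees, the link between average degree and the drift of the walk is classical [1].

To our knowledge, the use of the imbalance, the sharp complexity (2) and the guarantees for growing networks are new.

### 2.3. Why Imbalance

The numerator of (1) is unchanged when $S$ is replaced by its complement, and it is at most $\langle d\rangle\mathrm{vol}(S)$. Hence $\kappa(G)\le\langle d\rangle/\Phi$, so a sparse graph of large conductance has small imbalance.

The converse fails. Take two stars with $m$ leaves each, and join their centres. The conductance is at most $1/(2m+1)$. Yet the graph is a tree, so its imbalance is at most one (Section 4.1). A walk trapped in either star reports about 2, which is correct.

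Now replace one star by a clique on $m+1$ nodes. The bottleneck is the same, but the imbalance is at least $m(m-1)/2$. A walk trapped in the star still reports about 2, whereas $\langle d\rangle=(m+2)/2$.

## 3. Estimation Without Mixing

We first convert (1) into a flow. Reading this flow along the walk, forwards and backwards, gives the upper bounds. We then construct graphs on which no crawler can do better.

### 3.1. From Cuts to Flows

A *flow* $\theta$ assigns a real number to each directed edge, with opposite values on the two directions of an edge. Its divergence $\operatorname{div}\theta(v)$ is the sum of its values on the edges leaving $v$. For $z\in\mathbb R^V$, write $z(S)=\sum_{v\in S}z_v$. Suppose that $B,\eta\ge0$ and

$$|z(S)|\le B\,\mathrm{cut}(S)+\eta\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq V.\tag{5}$$

The vectors $\operatorname{div}\theta+z'$ with $|\theta|\le B$ and $|z'_v|\le\eta d_v$ form a compact convex set. Their largest inner product with a given $\varphi\in\mathbb R^V$ is

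$$B\sum_{vv'\in E}|\varphi_v-\varphi_{v'}|+\eta\sum_v d_v|\varphi_v|.\tag{6}$$

On the other hand,

$$\sum_v z_v\varphi_v=\int_0^\infty\big[z(\{\varphi>p\})-z(\{\varphi<-p\})\big]\,dp.$$

Applying (5) to both level sets and integrating bounds this by (6). No hyperplane therefore separates $z$ from the convex set, and we obtain:

**Lemma 1.** *If (5) holds on a finite graph, there is a flow with $|\theta|\le B$ and $|z_v-\operatorname{div}\theta(v)|\le\eta d_v$ for all $v$.*

Conversely, the divergence summed over $S$ equals the flow leaving $S$. Hence $\kappa(G)\le\kappa$ exactly when some flow bounded by $\kappa$ has divergence $d_v-\langle d\rangle$.

### 3.2. Variance of RW Sampling

Let $\theta$ be any flow with $|\theta|\le1$, and let $\theta_t$ be its value on the $t$-th step of the walk. Put

$$g(v)=\frac{\operatorname{div}\theta(v)}{d_v},\qquad A=\frac1{2n}\sum_{t=1}^n\big(g(X_{t-1})+g(X_t)\big).\tag{7}$$

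Both lie in $[-1,1]$. If $\theta$ is the flow of Section 3.1 divided by $\kappa$, then $Z=\kappa A$.

Given the past, $\theta_t$ lies in $[-1,1]$ and has mean $g(X_{t-1})$. Fix a real $\lambda$ and set $\psi(p)=\cosh\lambda-p\sinh\lambda$, which is positive on $[-1,1]$. By convexity, the conditional mean of $e^{-\lambda\theta_t}$ is at most $\psi(g(X_{t-1}))$. Define

$$W=\prod_{t=1}^n\frac{e^{-\lambda\theta_t}}{\psi(g(X_{t-1}))},\qquad W^*=\prod_{t=1}^n\frac{e^{\lambda\theta_t}}{\psi(g(X_t))}.$$

Then $W$ has mean at most one from every seed. The variable $W^*$ is $W$ evaluated on the reversed walk, and the stationary walk has the same law as its reversal. Consequently

$$\mathbb E_\pi W\le1,\qquad\mathbb E_\pi W^*\le1,\qquad\mathbb E_xW^*\le1/\pi_x.\tag{8}$$

The exponentials cancel in $WW^*$. Since $\psi$ is affine, the arithmetic–geometric mean inequality gives $WW^*\ge\psi(A)^{-2n}$. By Cauchy–Schwarz, $\mathbb E_\pi\psi(A)^{-n}\le1$. With $\zeta=\tanh\lambda$, this reads

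$$\mathbb E_\pi(1-\zeta A)^{-n}\le(1-\zeta^2)^{-n/2}\qquad(|\zeta|<1).\tag{9}$$

Divergences sum to zero, so $\mathbb E_\pi A=0$. Comparing the terms of order $\zeta^2$ in (9) gives $\mathbb E_\pi A^2\le1/(n+1)$.

When $\kappa=1$, we can also control the estimator itself. Let $U=(1-A)/2=\langle d\rangle/(2\widehat{\langle d\rangle})$, which is positive. For $p>0$, substituting $\zeta=1/(1+2p)$ in (9) gives

$$\mathbb E_\pi(p+U)^{-n}\le\big(p(1+p)\big)^{-n/2}.$$

For $n\ge5$, multiply by $p^{n-3}$ and integrate over $p>0$. Both sides are beta integrals, and the result is

$$\frac{\mathbb E_\pi U^{-2}}{(n-1)(n-2)}\le\frac4{(n-2)(n-4)}.$$

Thus $\mathbb E_\pi\widehat{\langle d\rangle}^2\le\langle d\rangle^2(n-1)/(n-4)$. Jensen's inequality gives $\mathbb E_\pi\widehat{\langle d\rangle}\ge\langle d\rangle$, so the mean squared error is at most $\mathbb E_\pi\widehat{\langle d\rangle}^2-\langle d\rangle^2$. We have proved:

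**Theorem 1.** *Let $\kappa(G)\le\kappa$, and start the walk from $\pi$. Then $\mathbb EZ=0$ and $\operatorname{var}(Z)\le\kappa^2/(n+1)$. If $\kappa(G)\le1$ and $n\ge5$, then also*

$$\mathbb E\big(\widehat{\langle d\rangle}-\langle d\rangle\big)^2\le\frac{3\langle d\rangle^2}{n-4}.$$

Like the RE bound of [13], the last bound involves only the average degree and the sample size. It holds at finite $n$ and includes the bias. However, a stationary start requires one random edge. We remove that requirement next.

### 3.3. Starting From an Arbitrary Seed

Keep the general flow of (7). Let $\Theta$, $A^-$ and $A^+$ be the averages over $t=1,\dots,n$ of $\theta_t$, $g(X_{t-1})$ and $g(X_t)$. Then $|A^\pm-A|\le1/n$. For $u>0$, the Azuma–Hoeffding inequality gives

$$\mathbb P_x(\Theta<A^--u)\le e^{-nu^2/2}.\tag{10}$$

For $0<\beta<1$, choose $\lambda=\ln\frac{1+\beta}{1-\beta}$. Then $\psi$ is decreasing and $\psi(\beta)=1$.

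Suppose that $A\ge\beta+u+1/n$ and that the event in (10) does not occur. Then $\Theta\ge\beta$ and $A^+\ge\beta$. The arithmetic–geometric mean inequality gives

$$W^*\ge\frac{e^{\lambda n\Theta}}{\psi(A^+)^n}\ge e^{nI(\beta)}.$$

We apply Markov's inequality with (8), and repeat the argument for $-\theta$. This yields

$$\mathbb P_x\Big(|A|\ge\beta+u+\frac1n\Big)\le2e^{-nu^2/2}+\frac2{\pi_x}e^{-nI(\beta)}.\tag{11}$$

For an explicit bound, let $0<\delta<1$ and $\ell=\ln(4/(\delta\pi_x))$. Take $\beta=\sqrt{\ell/(2n)}$ and $u=\sqrt{2\ell/n}$. Since $\ell\ge\ln4$, we have $\beta+u+1/n\le3\sqrt{\ell/n}$. Using $I(\beta)\ge2\beta^2$, we get

$$\mathbb P_x\big(|A|>3\sqrt{\ell/n}\big)\le\delta.\tag{12}$$

If $\beta\ge1$, then (12) holds because $|A|\le1$.

For the sharp constant, fix $0<\varepsilon<\kappa$ and $\alpha>0$. Choose $\beta<\varepsilon/\kappa$ with $(1+\alpha)I(\beta)>I(\varepsilon/\kappa)$, and put $u=(\varepsilon/\kappa-\beta)/2$. If $n\ge(1+\alpha)\ln N/I(\varepsilon/\kappa)$, then by (4) both terms of (11) tend to zero with growing $N$. This gives the following theorem.

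**Theorem 2.** *Let $G$ be connected, with at most $N$ nodes and $\kappa(G)\le\kappa$. From any seed, with probability at least $1-\delta$,*

$$|Z|\le3\kappa\sqrt{\frac{\ln(4(1+\kappa)N/\delta)}{n}}.$$

*For fixed $0<\varepsilon<\min(1,\kappa)$ and $\alpha>0$, a walk of $n\ge(1+\alpha)\ln N/I(\varepsilon/\kappa)$ steps is $\varepsilon$-accurate with probability $1-o(1)$ as $N\to\infty$, uniformly over these graphs and seeds.*

For instance, take a graph with $4\times10^7$ nodes and imbalance at most one. From any seed, 5,100 steps give $\varepsilon=0.2$ with 95% confidence, however small the conductance is.

### 3.4. No Crawler Does Better

Fix $0<\varepsilon<\min(1,\kappa)$ and $0<\alpha<1$. Allow a crawler $q=\lfloor(1-\alpha)\ln N/I(\varepsilon/\kappa)\rfloor$ queries. We build two random graphs with different average degrees, and show that both look like the same regular tree.

**Parameters.** Choose a rational $\kappa'\le\kappa$ close to $\kappa$, and a rational $\beta\in(0,1)$ slightly above $\varepsilon/\kappa'$, so that

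$$\varepsilon<\kappa'\beta<1,\qquad(1-\alpha)I(\beta)<I(\varepsilon/\kappa).$$

Write $\kappa'=r/s$ with $r,s$ positive and even. Take positive multiples $a>b$ of $s$ with $a/b=(1+\beta)/(1-\beta)$, and put

$$D=a+b,\quad\Lambda=\ln\frac ab,\quad w=\frac{a-b+1}{D-1},\quad\rho_\pm=D\pm\kappa'(a-b)=D(1\pm\kappa'\beta).$$

The numbers $\rho_\pm$ are even integers, and they will be the two average degrees. As $a$ and $b$ are scaled up together, $w\Lambda$ tends to $I(\beta)$. We fix them so large that

$$(1-\alpha)w\Lambda<I(\varepsilon/\kappa),\qquad\rho_-\ge r+s+4+4/\kappa'.\tag{13}$$

None of these parameters depends on $N$.

**The core.** Define a graph $H$ on the nonnegative integers. For each $k\ge a$, join every node of $[bk,bk+b)$ to every node of $[ak,ak+a)$. The first block lies entirely below the second. Each node $v\ge a^2$ then has $a$ larger neighbours and $b$ smaller ones. An edge $v<v'$ with block index $k$ satisfies

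$$|\ln v'-\ln v-\Lambda|\le1/k.\tag{14}$$

For the target $\rho=\rho_\pm$, send flow $\mp\kappa'$ along every edge from its smaller end to its larger end. The divergence at each $v\ge a^2$ is $\mp\kappa'(a-b)=D-\rho$.

Keep only the nodes of $J=[a^2b,R)$, where $R$ is a large multiple of $ab$. The larger neighbours of a node of $J$ are either all inside $J$ or all outside, and the same holds for its smaller neighbours. The edges leaving $J$ therefore split into groups of $s$. Within a group, all edges share their endpoint in $J$ and carry the same outgoing flow $\chi\kappa'$, where $\chi=\pm1$.

**Closing the boundary.** For each group, take a new clique $\Gamma$ on $\rho+2$ nodes. Redirect the $s$ edges to distinct nodes of $\Gamma$, keeping their flow. Then delete $(\rho+2+s+\chi r)/2$ edges of a Hamilton cycle of $\Gamma$. By parity and (13), this number is an integer between $0$ and $\rho+2$. Now

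$$\sum_{v\in\Gamma}(d_v-\rho)=-\chi r,\qquad|d_v-\rho|\le2\quad(v\in\Gamma).$$

The $s$ external edges also contribute total divergence $-\chi r$ to $\Gamma$. The divergences that internal edges must still supply thus sum to zero, and each is at most $2+\kappa'$ in absolute value.

A set $S$ containing at most half of $\Gamma$ has at least $|S|(\rho/2-1)$ edges to $\Gamma\setminus S$. By (13), $\kappa'(\rho/2-1)\ge2+\kappa'$. So (5) holds inside $\Gamma$ with $B=\kappa'$ and $\eta=0$, larger sets being handled by complementation. Lemma 1 supplies the internal flow.

We obtain simple graphs $H_\pm$ with at most $CR$ nodes, where $C$ is a constant. Each carries a flow bounded by $\kappa'$ whose divergence at every node is $d_v-\rho_\pm$.

**Hiding the cycles.** Let $M=\lceil\ln^3N\rceil$, and let $R$ be the largest multiple of $ab$ with $CRM\le N$. Then $\ln R=(1-o(1))\ln N$.

Replace each node of $H_\pm$ by $M$ copies, indexed $1,\dots,M$. Replace each edge by an independent uniform perfect matching between the copies of its ends. Give the resulting nodes uniformly random distinct labels from $\{1,\dots,N\}$. Put $h=(\ln N)^{2/3}$, and let the seed be a random copy of $x_0=\lceil e^{2\Lambda h}\rceil$. Let $G_\pm$ be the component of the seed.

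Each new edge inherits the flow of the edge it replaces. Summing the divergence over $G_\pm$ shows that its average degree is $\rho_\pm$. Summing over subsets shows that $\kappa(G_\pm)\le\kappa$.

**What the crawler sees.** We may assume that it never repeats a query. Run it on a rooted infinite $D$-regular tree $T$, giving each newly revealed node a uniformly random unused label. It reveals a subtree $T'$ of depth at most $q$, with at most $m=1+Dq=O(\ln N)$ nodes.

Independently of this run, map $T$ into $H$. The root goes to $x_0$. The children of each node go, by a uniformly random bijection, to the neighbours of its image other than the image of its parent. Stop a branch as soon as its image leaves $J'=[e^{\Lambda h/2},R)$. For large $N$ we have $x_0\in J'\subseteq J$.

Consider a fixed branch of length at most $q$. Given the earlier steps, each step goes to a larger node with probability between $(a-1)/(D-1)$ and $a/(D-1)$. Let $L$ be the number of upward steps minus the number of downward steps, counted until the branch ends or is stopped. Each increment has conditional mean in $[0,w]$. By Azuma–Hoeffding,

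$$-h\le L\le wq+h$$

except with probability $2e^{-h^2/(2q)}$.

By (14), the logarithm of the final image is $2\Lambda h+\Lambda L+o(1)$, because $qe^{-\Lambda h/2}\to0$. On the event above, this logarithm lies between $\Lambda h-o(1)$ and $\Lambda wq+3\Lambda h+o(1)$. By (13), the upper value is less than $\ln R$ for large $N$. The final image is then in $J'$, so the branch was not stopped.

Since $T'$ is independent of the map, all its images lie in $J'$ except with probability $2me^{-h^2/(2q)}=o(1)$. On this event, the image of every queried node has the same neighbours in $H$, $H_+$ and $H_-$.

Next, give the nodes of $T'$ independent uniform copy indices. They are all distinct except with probability $m^2/M=o(1)$.

We use these choices to generate a crawl of $G_\pm$, exposing the matchings only as needed. The far end of a newly exposed edge must have an index that is uniform among those still unused at that end of its matching. We take the proposed index if it is unused, and resample otherwise. When all proposals are distinct, no resampling occurs and no node is discovered twice. New nodes receive fresh uniform labels in both experiments.

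The crawl of $G_\pm$ and the crawl of $T$ therefore give identical answers with probability $1-o(1)$. Hence the laws of the crawler's output on $G_+$ and $G_-$ are at total variation distance $o(1)$.

Finally, $\rho_+/\rho_->(1+\varepsilon)/(1-\varepsilon)$, so no output is $\varepsilon$-accurate for both graphs. The two success probabilities sum to at most $1+o(1)$. Fixing a realization of the worse graph proves:

**Theorem 3.** *Fix $0<\varepsilon<\min(1,\kappa)$ and $0<\alpha<1$. Consider any crawler that makes at most $(1-\alpha)\ln N/I(\varepsilon/\kappa)$ queries, even one that knows $N$ and $\kappa$. There is a connected simple graph with at most $N$ nodes and imbalance at most $\kappa$, together with a seed, on which the crawler is $\varepsilon$-accurate with probability at most $1/2+o(1)$. The degrees of this graph are bounded in terms of $\varepsilon,\kappa,\alpha$.*

Combining Theorems 2 and 3 gives the main result.

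**Corollary 1.** *Fix $0<\varepsilon<\min(1,\kappa)$ and $0<\delta<1/2$. Consider connected graphs with at most $N$ nodes and imbalance at most $\kappa$. The least query budget that guarantees $\varepsilon$-accuracy with probability $1-\delta$ from every seed is $(1+o(1))\ln N/I(\varepsilon/\kappa)$. RW sampling with the harmonic mean attains it.*

## 4. Applications to Growing Networks

### 4.1. A Fixed Number of Links

Let $e(S)$ count the edges inside $S$, so that $\mathrm{vol}(S)=2e(S)+\mathrm{cut}(S)$. The inequality $\mathrm{vol}(S)-\langle d\rangle|S|\le\mathrm{cut}(S)$ is then equivalent to $2e(S)\le\langle d\rangle|S|$. Complementation gives the other sign in (1). Therefore $\kappa(G)\le1$ exactly when $G$ is *balanced* in the usual sense: no subgraph has a larger average degree than $G$. Trees are an example.

Now start with a clique on $k+1$ nodes, and let each new node link to $k\ge1$ distinct earlier nodes. Listing any $j\ge k$ nodes in order of arrival shows that they span at most

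$$\sum_{i=1}^j\min(i-1,k)=kj-k(k+1)/2$$

edges, with equality for $j=N$. This bound divided by $j$ increases with $j$. Smaller sets span subgraphs of average degree below $k\le\langle d\rangle$. So the graph is balanced, and we have:

**Corollary 2.** *Theorems 1 and 2 hold with $\kappa=1$ for every network grown in this way, whatever rule selects the links.*

The rule may be preferential attachment [3], copying, or any degree of preference for one's own community. It may also link each node to its $k$ predecessors. For fixed $k$, that graph has mixing time of order $N^2$.

### 4.2. A Random Number of Links

Let nodes $1,\dots,N$ arrive in order, with $N\ge3$. Each node $v\ge2$ first chooses an earlier node as its *anchor*, by any rule depending on the past. Every node then draws its number of links $K_v\ge1$. One link of each $v\ge2$ goes to its anchor. All remaining links go to arbitrary other nodes, and may be placed after all the $K_v$ are known.

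Write $\xi_v=K_v-\mu$ for a constant $\mu$. We assume that for some $\sigma\ge1$,

$$\mathbb E\big[e^{\lambda\xi_v}\mid\text{the past and the anchor of }v\big]\le e^{\lambda^2\sigma^2/2}\qquad(|\lambda|\le1/\sigma).\tag{15}$$

This holds, for a suitable $\sigma$, if the $K_v$ are fresh independent draws from one distribution with mean $\mu$ and an exponential tail.

Encode a nonempty set $S$ by a nonempty set $F$. Put node 1 in $F$ if $1\in S$, and put $v\ge2$ in $F$ if exactly one of $v$ and its anchor lies in $S$. This encoding is a bijection, and $|F|\le\mathrm{cut}(S)+1$.

For a fixed code $F$, the membership of $v$ in the corresponding set $S_F$ is determined before $K_v$ is drawn. Let $0<\varepsilon<1$ and $\lambda=\varepsilon/(4\sigma^2)$. By (15), each of the two variables

$$\exp\big(\pm\lambda\,\xi(S_F)-\lambda^2\sigma^2|S_F|/2\big)$$

has mean at most one. Each therefore exceeds $N^{3|F|}$ with probability at most $N^{-3|F|}$. The sum over both signs and all codes is $2((1+N^{-3})^N-1)\le1/N$. Hence, with probability at least $1-1/N$,

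$$|\xi(S)|\le\frac{\lambda\sigma^2|S|}2+\frac{3(\mathrm{cut}(S)+1)\ln N}{\lambda}\qquad\text{for all }S.\tag{16}$$

Each edge inside $S$ is counted once in $K(S)$, and each cut edge at most once. So $|\mathrm{vol}(S)-2K(S)|\le\mathrm{cut}(S)$. Since $\langle d\rangle=2\mu+2\xi(V)/N$, we have

$$\mathrm{vol}(S)-\langle d\rangle|S|=\big(\mathrm{vol}(S)-2K(S)\big)+2\xi(S)-\frac{2|S|}N\xi(V).$$

Let $S$ be nonempty and proper, so that $\mathrm{cut}(S)\ge1$. Applying (16) to $S$ and $V$, and using $|S|\le\mathrm{vol}(S)$, gives

$$\big|\mathrm{vol}(S)-\langle d\rangle|S|\big|\le B\,\mathrm{cut}(S)+\frac\varepsilon2\mathrm{vol}(S),\qquad B=1+\frac{72\sigma^2\ln N}\varepsilon.$$

The left side vanishes when $S=\emptyset$ or $S=V$. Apply Lemma 1 to $z_v=d_v-\langle d\rangle$, divide the resulting flow by $B$, and define $A$ by (7). Then $|Z|\le\varepsilon/2+B|A|$. By (12) and $\pi_x\ge1/\tau$, we conclude:

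**Theorem 4.** *Assume the growth model above with (15), and let $0<\varepsilon<1$. With probability at least $1-1/N$, the network has the following property. For every seed and every $\delta\in(0,1)$, a walk of*

$$n\ge\frac{36}{\varepsilon^2}\Big(1+\frac{72\sigma^2\ln N}\varepsilon\Big)^2\ln\frac{4\tau}\delta$$

*steps is $\varepsilon$-accurate with probability at least $1-\delta$.*

For fixed $\mu,\sigma,\varepsilon,\delta$, Eq. 16 gives $\tau=O(N)$, so $O(\ln^3N)$ steps suffice. We do not claim that this exponent is optimal. The proof relies on the anchor being chosen before $K_v$ is drawn. Otherwise, nodes could sort themselves into a dense community and a sparse one.

## 5. Conclusions

Small conductance alone does not spoil the RW estimate of the average degree. When every cut is large enough for the surplus of degree on one side, a walk of logarithmic length is accurate from any seed, even if it never leaves its community. For fixed imbalance bound $\kappa$ and accuracy $\varepsilon<\min(1,\kappa)$, no crawler has a smaller leading constant in the worst case.

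This optimality concerns the whole class of graphs. On a rapidly mixing graph with large imbalance, the bounds of [4, 7] can be smaller than ours. Choosing the length of the walk also requires upper bounds on $N$ and $\kappa$. We have not measured the imbalance of real networks, and by (4) a single leaf already forces $\kappa(G)\ge\langle d\rangle-1$. Condition (5), which tolerates a small residual at each node, may be the more suitable one to test on data.
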